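# The Memory Needed for Agnostic Learning of Neural Networks with Bounded Fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a trade-off between memory and sample size for learning two layer threshold networks of fixed fan-in $d\ge2$ under the quadratic loss. Let $n$ be the number of inputs, $B$ the bound on the labels and on the total output weight, and $\epsilon$ the accuracy. Suppose that $q=B^2/\epsilon$ lies between a constant depending on $d$ and $\lfloor n/d\rfloor^d$. A learner which reads each example once and retains $M$ bits needs, up to logarithmic factors, at least
$$q^2\left(1+\min\left\{n^d/M,\ (nq^2/M)^d\right\}\right)$$
examples. The bound is unconditional, and holds for uniform Boolean inputs, arbitrary hypotheses and unlimited computation. For Boolean inputs and $M$ at least $q^2$ times a polylogarithmic factor, we give a distribution-free agnostic learner which attains it up to logarithmic factors. When $q^2\le n^{d-1}$, it follows that a one-pass learner as sample-efficient as that of Lee, Bartlett and Williamson needs nearly enough memory to store its whole sample. The proof rests on a memory lower bound for noisy parities of fixed size which is quadratic in the inverse of the bias.

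**Index Terms** - Agnostic learning, bounded fan-in neural networks, memory-sample trade-offs, noisy parities, streaming algorithms.

## 1 Introduction

For networks of bounded fan-in, the demands on time and on data are very different. Lee, Bartlett and Williamson [10] gave an agnostic learning algorithm whose running time has the fan-in $d$ in the exponent, but whose sample size is only $O(dq^2\ln(nq))$ at fixed confidence. The algorithm consults the entire sample every time it adds a hidden unit. On Boolean inputs it therefore holds about $nq^2$ bits, although the network it produces can be described with about $q$ bits. It is natural to ask whether the small sample size survives when the sample cannot be kept.

Earlier lower bounds for learning with limited memory are mainly of two kinds. In the first, the sample size is inversely proportional to the memory. Shamir [16] and Steinhardt and Duchi [17] proved such bounds for signals carried by single coordinates, and Brown, Bun and Smith [3] proved them for several classes, including sparse two layer networks. Dagan and Shamir [6] showed that, to find a correlation of strength $\rho$ among $N$ candidates, the product of memory and sample size must be about $N/\rho^2$, provided that $\rho$ is small enough. Some such proviso is necessary. For parities of $d$ inputs, storing the sample violates this inequality once $\rho^{-2}\ll n^{d-1}$.

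The second kind began with Raz's proof [13] of a conjecture of Steinhardt, Valiant and Wager [18] on learning parities. It was extended to sparse parities by Kol, Raz and Tal [9], and to general classes in [14, 8, 1]. The work closest to ours is that of Garg, Kothari, Liu and Raz [7]. They showed that labels of bias $\rho$ multiply the memory bound by $1/\rho$, and conjectured that for unrestricted parities the right factor is $1/\rho^2$. For parities of fixed size their bound is at most about $n/\rho$. Our problem has $\rho\approx1/q$, so this falls short of the size of the stored sample by a factor $q$.

In this paper we obtain the quadratic dependence for parities of fixed size, together with the exact exponent in the trade-off. For networks, dividing the memory $nq^2$ by $b$ multiplies the sample size of any one-pass learner by $b^d$, up to logarithmic factors, throughout the range $1\le b\le nq^{-2/(d-1)}$. We also give a matching algorithm for arbitrary distributions on Boolean inputs, when the memory exceeds $q^2$ by a polylogarithmic factor.

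The lower bound has two parts. The first is an inequality describing how much $M$ bits can retain about the empirical correlations of all the parities. The second is a hybrid argument. Following Raz [14], we mark the states at which a candidate has become too likely. We then decompose the computation according to the *last* visit to a marked state. Whether that visit falls in a given period depends on earlier examples only through the memory, so the first part applies.

Section 2 gives the model and the result. The two parts of the lower bound are in Sections 3 and 4, and the algorithm is in Section 5. They are combined in Section 6.

## 2 Learning Model and Statement of Result

Examples $(x,y)$ are drawn independently from a distribution on $\{0,1\}^n\times[-B,B]$. The loss of a function $h$ is $L(h)=\mathbf E(h(x)-y)^2$. Let $\sigma(u)$ be $1$ for $u>0$ and $0$ otherwise.

**Definition 1** *The class $\mathcal N_B$ consists of the finite sums $\sum_iw_i\sigma(v_i\cdot x+v_{i0})$ in which $\sum_i|w_i|\le B$ and each $v_i$ has at most $d$ nonzero coordinates. A learner* succeeds *on a distribution if, with probability at least $2/3$, its hypothesis satisfies $L(h)\le\inf_{f\in\mathcal N_B}L(f)+\epsilon$.*

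**Definition 2** *An* $M$-bit algorithm, *$M\ge1$, starts in a fixed state $V_0$. On receiving the example $z_t$, $1\le t\le m$, it moves to the state $V_t=F_t(V_{t-1},z_t,\omega_t)\in\{0,1\}^M$. Here the $F_t$ are arbitrary measurable functions and the $\omega_t$ are independent random seeds. The output is an arbitrary function of $V_m$.*

The fan-in $d\ge2$ is fixed throughout. The letters $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line. The notation $\tilde O$ hides factors $C(\ln n)^C$. Put
$$q=\frac{B^2}{\epsilon},\qquad \Psi=q^2\left(1+\min\left\{\frac{n^d}{M},\left(\frac{nq^2}{M}\right)^d\right\}\right).$$

**Theorem 1** *Suppose $16(2d+1)^2\le q\le\lfloor n/d\rfloor^d$.*

*(a) Suppose an $M$-bit learner succeeds whenever $x$ is uniform on $\{0,1\}^n$, $y\in\{-B,B\}$ and $\mathbf E[y|x]\in\mathcal N_B$. Then, whatever the form of its hypotheses, it uses $m\ge c\,\Psi/(\ln n)^{6d+1}$ examples.*

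*(b) If $M\ge Cq^2(\ln n)^C$, there is an $M$-bit learner with hypotheses in $\mathcal N_B$ which uses $\tilde O(\Psi)$ examples and succeeds on every distribution on $\{0,1\}^n\times[-B,B]$.*

Part (a) applies in particular to learners for real inputs. It shows that a sample size of $\tilde O(q^2)$ requires $\min\{nq^2,n^d\}$ bits, up to logarithmic factors. If $M=nq^2/b$ with $1\le b\le nq^{-2/(d-1)}$, then $\Psi=q^2(1+b^d)$.

## 3 Correlations Retained by a Bounded Memory

In this section and the next, let $\nu\ge2$, $N=\nu^d$ and $\lambda=\ln(2mN)$. An example is $z=(x^1,\dots,x^d,y)$, with $x^j\in\{-1,1\}^\nu$ and $y\in\{-1,1\}$. For $s\in[\nu]^d$ define
$$\chi_s(x)=\prod_{j=1}^dx^j_{s_j},\qquad \phi_s(z)=y\chi_s(x).$$
We write $P_0$ and $\mathbf E_0$ for probability and expectation when the examples are uniform. The functions $\phi_s$ are then orthonormal and have mean zero.

For independent vectors, estimates like the following are familiar from the restricted isometry property (see Rudelson and Vershynin [15]). We need one for adapted vectors. It is proved in the Appendix.

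**Lemma 1** *Let $w_1,\dots,w_\ell\in[-1,1]^K$ be adapted to a filtration $(\mathcal F_t)$, where $\ell\le m$ and $K\le N$. Suppose $\mathbf E[\langle w_t,\alpha\rangle^2\mid\mathcal F_{t-1}]\le\|\alpha\|_2^2$ for all $\alpha\in\mathbb R^K$. Then with probability at least $1-e^{-4\lambda}$, every $U\subseteq[K]$ satisfies*
$$\sum_{t=1}^\ell\langle w_t,1_U\rangle^2\le C\lambda^3|U|(\ell+|U|).$$

**Lemma 2** *Every $U\subseteq[\nu]^d$ has a partition $U_1,\dots,U_d$ in which each slice $U_{j,i}=\{s\in U_j:s_j=i\}$ has at most $|U|^{1-1/d}$ elements.*

**Proof.** A nonempty set $U'\subseteq U$ lies in the product of its $d$ coordinate projections, so some coordinate $j$ takes at least $|U'|^{1/d}$ values on it. One of these values, say $i$, is taken by at most $|U'|^{1-1/d}$ elements. Starting from $U'=U$, move these elements from $U'$ to $U_j$ and repeat. No pair $(j,i)$ is chosen twice. $\square$

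**Lemma 3** *Run an $M$-bit algorithm on uniform examples. Let $I\subseteq[m]$ be an interval of $\ell$ times ending at $r$. Let $a_t(s)\in[0,1]$ be determined by the history before time $t$, and put*
$$Y(s)=\sum_{t\in I}a_t(s)\phi_s(z_t).$$
*Let $U\subseteq[\nu]^d$ be determined by $V_r,\dots,V_m$, and let $p=\mathbf E_0|U|/N$. Then*
$$\frac1N\mathbf E_0\sum_{s\in U}Y(s)\le\min\left\{2p\sqrt{\ell\lambda},\ C\lambda^2\sqrt M\left(\sqrt{\frac{\ell p}N}+\frac{p^{1-1/(2d)}}{\sqrt\nu}\right)\right\}+\ell e^{-\lambda}.$$

**Proof.** Condition on $(z_t,\omega_t)$ for all $t>r$. This leaves the law of the first $r$ steps unchanged and makes $U$ a function of $V_r$. Thus $U$ belongs to a fixed family $\mathcal U$ of at most $2^M$ sets. We show that each of the inequalities
$$\sum_{s\in U}Y(s)\le2|U|\sqrt{\ell\lambda},\qquad \sum_{s\in U}Y(s)\le C\lambda^2\sqrt{M|U|\big(\ell+|U|^{1-1/d}\big)}\tag{1}$$
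holds for all $U\in\mathcal U$ with probability at least $1-e^{-\lambda}$. The left side never exceeds $N\ell$, so the lemma then follows from Jensen's inequality and $N^{1/(2d)}=\sqrt\nu$.

By Azuma's inequality, $\max_sY(s)>2\sqrt{\ell\lambda}$ with probability at most $Ne^{-2\lambda}$. This gives the first inequality.

For the second, define for each $j\in[d]$ and $i\in[\nu]$ the vectors
$$w_t^{j,i}(s)=a_t(s)\,y_t\prod_{j'\ne j}x^{j'}_{t,s_{j'}},\qquad t\in I,$$
indexed by the $s$ with $s_j=i$. Distinct monomials are orthogonal, so these vectors satisfy the hypothesis of Lemma 1. Let $\mathcal E$ be the event that its conclusion holds for all $d\nu\le N$ pairs $(j,i)$.

Fix $U\in\mathcal U$ and partition it by Lemma 2. For each $j$, put
$$\beta_{t,i}=\langle w_t^{j,i},1_{U_{j,i}}\rangle,\qquad S_j=\sum_{s\in U_j}Y(s)=\sum_{t,i}\beta_{t,i}x^j_{t,i},\qquad Q_j=\sum_{t,i}\beta_{t,i}^2.$$
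On $\mathcal E$ we have
$$Q_j\le C\lambda^3\sum_i|U_{j,i}|(\ell+|U_{j,i}|)\le v:=C\lambda^3|U|\big(\ell+|U|^{1-1/d}\big).$$

Given the past and all of $z_t$ except $x^j_t$, the $\beta_{t,i}$ are fixed and the $x^j_{t,i}$ are independent signs. Hence $\mathbf E_0\exp(\gamma S_j-\gamma^2Q_j/2)\le1$ for every $\gamma$. Markov's inequality gives
$$P_0\left\{S_j>\sqrt{2v(M+4\lambda)},\ Q_j\le v\right\}\le e^{-M-4\lambda}.$$
Take a union bound over $U$ and $j$, and use $M+4\lambda\le5M\lambda$. The second inequality in (1) fails with probability at most $(N+d)e^{-4\lambda}\le e^{-\lambda}$. $\square$

## 4 Sample Complexity of Noisy Parities

Let $0<\rho\le1$. Write $P_s$ for probability when the examples have density $1+\rho\phi_s$ with respect to the uniform distribution. Equivalently, $x$ is uniform and $\mathbf E[y|x]=\rho\chi_s(x)$.

**Theorem 2** *Suppose an $M$-bit algorithm reads $m$ examples and outputs a set $A\subseteq[\nu]^d$ such that*
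$$\frac1N\sum_s\big(P_s\{s\in A\}-P_0\{s\in A\}\big)\ge\frac14.\tag{2}$$
*Then*
$$m\ge\frac{c}{\rho^2\lambda^{6d+1}}\left(1+\min\left\{\frac NM,\left(\frac{\nu}{\rho^2M}\right)^d\right\}\right).$$

The theorem covers identification of the parity, where $A$ is a singleton. It also covers detection, where $A$ is either empty or everything. We first bound the advantage by an expectation over uniform examples.

**Lemma 4** *For each $s$ there are sets of states $H_1,\dots,H_m$ and functions $a_t(s)\in[0,1]$ of $V_{t-1}$ with the following property. If $\tau_s$ is the last $t$ with $V_t\in H_t$, or $0$ when there is none, then*
$$P_s\{s\in A\}-P_0\{s\in A\}\le\frac18+8\rho\,\mathbf E_0\sum_{t=1}^{\tau_s}a_t(s)\phi_s(z_t).$$

**Proof.** We define the sets in order. Let $E_t$ be the event that $V_u\notin H_u$ for all $1\le u<t$. For $t<m$ put
$$H_t=\big\{v:P_s\{E_t,V_t=v\}>8P_0\{E_t,V_t=v\}\big\},$$
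and let $H_m$ be the set of final states whose output contains $s$. The events $E_t\cap\{V_t\in H_t\}$ are disjoint, so those with $t<m$ have total $P_0$-probability at most $1/8$. Therefore
$$P_s\{s\in A\}-P_0\{s\in A\}\le\frac18+P_s\{\tau_s>0\}-P_0\{\tau_s>0\}.\tag{3}$$

When $V_{t-1}=v$, put
$$a_t(s)=\frac{P_s\{E_t,V_{t-1}=v\}}{8P_0\{V_{t-1}=v\}}.$$
States of $P_0$-probability zero have $P_s$-probability zero and can be ignored. We have $a_1(s)=1/8$. For $t>1$, the numerator vanishes if $v\in H_{t-1}$, and otherwise it is at most the denominator. So $a_t(s)\in[0,1]$.

Let $P^{(t)}$ be the law under which the first $t$ examples have density $1+\rho\phi_s$ and the rest are uniform. Then
$$P^{(t)}\{\tau_s>0\}-P^{(t-1)}\{\tau_s>0\}=\rho\,\mathbf E^{(t-1)}\big[\phi_s(z_t)1\{\tau_s>0\}\big].$$
The complement of $E_t$ contributes nothing: it is determined before time $t$, the indicator equals $1$ on it, and $\phi_s(z_t)$ has mean zero. On $E_t$ the indicator equals $1\{\tau_s\ge t\}$, which depends only on $V_t,\dots,V_m$. By the Markov property, the right side is
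$$\rho\sum_vP_s\{E_t,V_{t-1}=v\}\,\mathbf E_0\big[\phi_s(z_t)1\{\tau_s\ge t\}\mid V_{t-1}=v\big]=8\rho\,\mathbf E_0\big[a_t(s)\phi_s(z_t)1\{\tau_s\ge t\}\big].$$
Sum over $t$ and substitute in (3). $\square$

**Proof. (Theorem 2)** For each power of two $\ell\le m$, consider the intervals $I=(r-\ell,r]$ where $r\le m$ is an odd multiple of $\ell$. Define
$$U_I=\{s:r\le\tau_s<r+\ell\}.$$
The binary expansion of $\tau_s$ shows that $\{1,\dots,\tau_s\}$ is the disjoint union of the intervals $I$, of all lengths, for which $s\in U_I$. So (2) and Lemma 4 give
$$\frac1{64}\le\rho\sum_I\frac1N\mathbf E_0\sum_{s\in U_I}\sum_{t\in I}a_t(s)\phi_s(z_t).$$

Since $\tau_s$ is the time of a last visit, $U_I$ is determined by $V_r,\dots,V_m$. Lemma 3 therefore applies to each term, with $p_I=\mathbf E_0|U_I|/N$.

For fixed $\ell$ there are at most $m/\ell$ intervals, and their sets $U_I$ are disjoint. Summing over these intervals and using concavity,
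$$\sum_Ip_I\le1,\qquad\sum_I\sqrt{\ell p_I}\le\sqrt m,\qquad\sum_Ip_I^{1-1/(2d)}\le(m/\ell)^{1/(2d)}.$$
Their error terms total at most $me^{-\lambda}=1/(2N)$, which can be absorbed in either bound. Hence
$$\frac1{64}\le\rho\sum_\ell\min\left\{3\sqrt{\ell\lambda},\ C\lambda^2\sqrt M\left(\sqrt{\frac mN}+\frac{(m/\ell)^{1/(2d)}}{\sqrt\nu}\right)\right\}.$$

Let $\ell_0=c_0/(\rho^2\lambda)$. For a small absolute constant $c_0$, the lengths $\ell\le\ell_0$ contribute at most $11\sqrt{c_0}\le1/128$. Thus $m>\ell_0$. There are at most $2\lambda$ other lengths, so
$$\rho\lambda^3\sqrt M\left(\sqrt{\frac mN}+\frac{(m/\ell_0)^{1/(2d)}}{\sqrt\nu}\right)\ge c.$$
It follows that either $m\ge cN/(\rho^2M\lambda^6)$ or $m\ge c\,\ell_0\big(\nu/(\rho^2M\lambda^6)\big)^d$. Together with $m>\ell_0$, this proves the theorem. $\square$

## 5 Learning Algorithm and Memory Requirements

Take $B=1$, so that $q=1/\epsilon$. Let $G$ be the set of functions $\pm\sigma(v\cdot x+v_0)$ on $\{0,1\}^n$ with fan-in at most $d$. We call them units. Then $|G|\le Cn^d$ and $\mathcal N_1$ is the convex hull of $G$.

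**Theorem 3** *Let $q$ be as in Theorem 1 and let $b$ be a positive integer. For each of the following budgets, there is a learner with hypotheses in $\mathcal N_1$ which succeeds on every distribution on $\{0,1\}^n\times[-1,1]$:*

*(i) $\tilde O(b^dq^2)$ examples and $\tilde O(q^2+nq^2/b)$ bits;*

*(ii) $\tilde O(bq^2)$ examples and $\tilde O(q^2+n^d/b)$ bits.*

A learner with little memory can examine $G$ one part at a time. Doing this at every iteration of the scheme in [10] would cost an extra factor $q$ in examples. We avoid it by combining Clarkson's reweighting method [5] with a nesting of online learners similar to that of Peng and Zhang [11].

Define $\Delta_f(g)=\mathbf E[(f(x)-y)g(x)]$, which is affine in $f$ and linear in $g$. By convexity,
$$L(f)-L(g)\le2\big(\Delta_f(f)-\Delta_f(g)\big).\tag{4}$$
To *round* a number in $[-2,2]$ will mean to replace it by a random integer in that interval with the same mean.

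Let $\kappa=\lceil C\ln n\rceil$ with $C$ large, and put
$$\eta_j=4\kappa^{-j},\qquad T_j=\kappa^{2j+3},\qquad\text{so that}\quad T_{j-1}\eta_j^2=16\kappa.$$
Let $J$ be the least integer with $\eta_J\le\epsilon/4$. Then $J=O(\ln n)$ and $T_J=\tilde O(q^2)$.

### 5.1 The Algorithm

*Levels.* There are $T_J$ steps. At step $t$, each level $j=0,\dots,J$ has a prediction $f_t^j\in\mathcal N_1$, and we write $f_t=f_t^J$. A run of level $j$ lasts $T_j$ steps. Level $0$ always predicts zero.

For $j\ge1$, a run consists of $\kappa^2$ phases, each of which is one run of level $j-1$. Before each phase, level $j$ selects a pool of units as described below. During the phase, $f_t^j$ is the exponentially weighted average of the following experts: the distinct units in the pool, and $f_t^{j-1}$.

*Steps.* At step $t$ we draw a unit $g_t$ from the convex combination $f_t$ and store it. We then read an example $(x_t,y_t)$. Each expert $g$ is charged the rounded value of $(f_t(x_t)-y_t)g(x_t)$, and so is each prediction $f_t^j$. Only the total charges within a phase are kept. These totals and the pools determine the predictions.

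*Summaries.* The summary of phase $i$ in a run of level $j$ is the pair $(c_i,h_i)$. Here $c_i$ is the average charge of $f_t^j$, and $h_i$ is the average of the $g_t$, over the phase. With $\psi(u)=\min\{1,\max\{0,4u-1\}\}$, define
$$\tilde R_i(g)=c_i-\Delta_{h_i}(g),\qquad W_i(g)=\prod_{i'<i}\Big(1+\psi\big(\tilde R_{i'}(g)/\eta_j\big)\Big).$$

*Pools.* Fix a partition of $G$ into $\Gamma$ parts. Before phase $i$ of level $j$, visit the parts in turn and read a fresh batch of $\kappa^4T_{j-1}$ examples for each. Using the rounded residuals $h_{i'}(x)-y$, estimate $\Delta_{h_{i'}}(g)$ for all $i'<i$ and all $g$ in the part. Substitute these estimates in $W_i(g)$ and take the ceiling, obtaining an integer $\hat W_i(g)$.

The pool consists of $\kappa^4T_{j-1}$ independent draws with probabilities proportional to $\hat W_i$. To make these draws we keep only the current pool and the total weight seen so far. After each batch, every place in the pool is independently refilled from the current part, with probability equal to that part's share of the total.

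*Output.* The hypothesis is $h=T_J^{-1}\sum_tg_t\in\mathcal N_1$.

### 5.2 Proof of Theorem 3

For phase $i$ of a run of level $j$, let $R_i(g)$ be the average of $\Delta_{f_t}(f_t^j)-\Delta_{f_t}(g)$ over the phase.

**Lemma 5** *With probability at least $0.9$, the following hold in every phase of every level $j\ge1$.*

1. *$|\tilde R_i(g)-R_i(g)|\le\eta_j/8$ for all $g\in G$.*
2. *$R_i(g)\le\eta_j/8$ for all $g$ in the pool, and the average of $\Delta_{f_t}(f_t^j)-\Delta_{f_t}(f_t^{j-1})$ is at most $\eta_j/8$.*
3. *The set $\{g:\tilde R_i(g)>\eta_j/4\}$ carries at most a fraction $\kappa^{-2}$ of the weight $W_i$.*

**Proof.** Given the past, the charge of an expert or prediction $g$ has mean $\Delta_{f_t}(g)$. For fixed $g\in G$, so does $\Delta_{g_t}(g)$. Since $T_{j-1}\eta_j^2=16\kappa$, Azuma's inequality bounds each resulting average deviation by $\eta_j/32$, except with probability $2e^{-\Omega(\kappa)}$. The same applies to the weighted average of the experts' charges. This gives the first statement.

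With $k$ experts and bounded losses, exponential weighting has average regret $O(\sqrt{(\ln k)/T})$ over $T$ steps [4, Theorem 2.2]. Here $k\le|G|+1$, so this is at most $\eta_j/16$. The second statement follows.

By Hoeffding's inequality, each batch estimate has error at most $\eta_j/(8\kappa^2)$, except with probability $2e^{-\kappa/32}$. The function $\ln(1+\psi)$ is $4$-Lipschitz, so these errors give $e^{-1/2}W_i\le\hat W_i\le2e^{1/2}W_i$. Given such estimates, the pool misses any fixed set of $W_i$-fraction greater than $\kappa^{-2}$ with probability at most $\exp(-\kappa^2T_{j-1}/6)$.

There are at most $(4T_{j-1}+1)|G|^{T_{j-1}}\le e^{\kappa T_{j-1}}$ possible summaries $(c',h')$. So, except with probability $e^{-\kappa}$, the pool meets every set $\{g:c'-\Delta_{h'}(g)>\eta_j/4\}$ whose $W_i$-fraction exceeds $\kappa^{-2}$. By the first two statements, it misses the set given by the actual summary. This proves the third statement.

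The number of exceptional events is polynomial in $n$ and $\kappa$, so a union bound completes the proof. $\square$

Assume that the conclusions of Lemma 5 hold. We claim that over every run of level $j$, the average of $\Delta_{f_t}(f_t^j)-\Delta_{f_t}(g)$ is at most $\eta_j$ for all $g\in G$. This is immediate for $j=0$.

For $j\ge1$, the third statement shows that the total weight grows by a factor of at most $1+\kappa^{-2}$ per phase. It therefore ends at no more than $e|G|$. The weight of $g$ doubles whenever $\tilde R_i(g)\ge\eta_j/2$, so this happens in at most $\log_2(e|G|)\le\kappa/8$ phases. In those phases, induction and the second statement give $R_i(g)\le\eta_{j-1}+\eta_j/8\le2\kappa\eta_j$. In the others $R_i(g)\le5\eta_j/8$. The average over the $\kappa^2$ phases is at most $7\eta_j/8$, which proves the claim.

By (4) and convexity, the average $\bar f$ of the $f_t$ has excess loss at most $2\eta_J\le\epsilon/2$. The $g_t-f_t$ are martingale differences in $L_2$ of the input distribution, so $\mathbf E\|h-\bar f\|^2\le1/T_J$. With probability at least $0.9$,
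$$L(h)-L(\bar f)\le4\|h-\bar f\|\le4\sqrt{10/T_J}\le\epsilon/2.$$
Hence the learner succeeds.

It reads $T_J(1+J\Gamma\kappa^4)=\tilde O(\Gamma q^2)$ examples. The stored units, pools, charges and weight totals occupy $\tilde O(q^2)$ bits. It remains to choose the partition and to process a batch.

For (i), divide the inputs into $b$ groups of size at most $\lceil n/b\rceil$. Assign each unit to one of the $\Gamma=b^d$ tuples of groups that covers its inputs. For each example in a batch, store those coordinates and the rounded residuals. This takes $\tilde O(q^2(1+n/b))$ bits.

For (ii), divide $G$ into $\Gamma=b$ nearly equal parts, and keep $\kappa^2$ counters for each unit in the current part. This takes $\tilde O(1+n^d/b)$ bits. $\square$

## 6 Main Results

**Proof. (Theorem 1)** By scaling we may take $B=1$. For part (b), apply Theorem 3(i) with $b=\lceil C(\ln n)^Cnq^2/M\rceil$, or Theorem 3(ii) with $b=\lceil C(\ln n)^Cn^d/M\rceil$, whichever uses fewer examples.

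For part (a), let $\nu=\lfloor n/d\rfloor$ and $N=\nu^d$. Identify a bit $\xi$ with the sign $(-1)^\xi$, and fill the unused inputs with random bits. The identity
$$(-1)^{\xi_1+\dots+\xi_d}=\sigma(1)+2\sum_{i=1}^d(-1)^i\sigma\big(\xi_1+\dots+\xi_d-i+\tfrac12\big)$$
shows that $\chi_s\in\mathcal N_{2d+1}$. Put
$$k=\left\lfloor\frac q{16(2d+1)^2}\right\rfloor,\qquad\rho=\frac2{(2d+1)k}.$$
Then $1\le k\le N/12$. For any $s^1,\dots,s^k\in[\nu]^d$, the function $f=\frac\rho2\sum_{i=1}^k\chi_{s^i}$ belongs to $\mathcal N_1$.

We turn the learner into an algorithm for the problem of Section 4, with $s^2,\dots,s^k$ built into its transition functions. Given an example, keep its label with probability $1/2$. Otherwise replace the label by a random sign of mean $\rho\sum_{i\ge2}\chi_{s^i}(x)$, which lies in $[-1,1]$. Pass the result to the learner. This requires no extra memory. Under $P_{s^1}$, the learner receives independent examples with $\mathbf E[y|x]=f$.

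Let $h$ be the hypothesis and let $\hat h(s)=\mathbf E_x[h\chi_s]$. Output $A=\{s:\hat h(s)>\rho/4\}$ if this set has at most $2k$ elements, and $A=\emptyset$ otherwise.

With probability at least $2/3$ we have $\|h-f\|^2\le\epsilon$. By Bessel's inequality, at most $16\epsilon/\rho^2\le k/4$ indices then satisfy $|\hat h(s)-\hat f(s)|\ge\rho/4$. In that case the set has at most $5k/4$ elements, and it omits at most $k/4$ of the distinct values $s^i$.

Now draw $s^1,\dots,s^k$ independently and uniformly. Each coincides with another with probability at most $k/N$. The learner's input distribution is symmetric in the $s^i$, so
$$\mathbf E\,P_{s^1}\{s^1\in A\}=\frac1k\mathbf E\,\#\{i:s^i\in A\}\ge\frac23\cdot\frac34-\frac kN.$$
Under $P_0$ the output is independent of $s^1$, so $\mathbf E\,P_0\{s^1\in A\}\le2k/N$. The difference is at least $1/2-3k/N\ge1/4$. Hence (2) holds for some fixed choice of $s^2,\dots,s^k$.

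Since $\nu\ge n/(2d)$ and $1/\rho\ge cq$, Theorem 2 gives $m\ge c\Psi/\lambda^{6d+1}$. If $m\ge\Psi$ there is nothing to prove. Otherwise $m\le2n^{3d}$, so $\lambda\le C\ln n$ and part (a) follows. $\square$

## 7 Discussion and Open Problems

For fixed fan-in and $q^2\le n^{d-1}$, the storage used by the algorithm of [10] on Boolean inputs cannot be substantially reduced by any one-pass learner with comparable sample size. For example, if $q\le n^{(d-1)/4}$, saving a factor $\sqrt n$ in memory costs a factor of about $n^{d/2}$ in examples. The fan-in then appears in the exponent of the sample size as well as that of the running time.

Two ranges remain unsettled. Our algorithm needs about $q^2$ bits, and we do not know whether the lower bound is attained for all distributions with less. For real inputs there are many more distinguishable units, and the term $n^d/M$ may not be attainable.

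The lower bound uses noisy labels and a single pass. It would be interesting to know the trade-off for noise-free function learning and for several passes. Finally, our logarithmic losses grow with $d$, so Theorem 2 does not settle the conjecture of [7] for parities of unrestricted size.

## 8 Appendix

### 8.1 Proof of Lemma 1

We cover the sets $U$ by a small number of predictable sequences, indexed by the times at which an online learner makes mistakes. This device comes from Ben-David, Pál and Shalev-Shwartz [2]; see also [12].

Fix an integer $1\le u\le K$ and a power of two $1\le\theta\le u$. Let
$$\mathcal A=\Big\{\alpha\in[0,1]^K:\sum_i\alpha_i=u\Big\},\qquad\Phi(\alpha)=\sum_i\alpha_i\ln\alpha_i.$$
On $\mathcal A$ we have $-u\lambda\le\Phi\le0$. By Pinsker's inequality, $\Phi$ is $(1/u)$-strongly convex there with respect to the $l_1$ norm.

A *record* is a set of at most $D=8\lambda u^2/\theta^2$ times $t\in[\ell]$, each with a sign $\zeta_t$. There are at most $(2\ell+1)^D\le e^{2\lambda D}$ records. Given a record, let $\alpha_t$ minimize $\Phi$ over
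$$\{\alpha\in\mathcal A:\zeta_{t'}\langle w_{t'},\alpha\rangle\ge\theta\text{ for all recorded }t'<t\}.$$
If this set is empty, let $\alpha_t$ be a fixed element of $\mathcal A$.

For a fixed record, $\alpha_t$ is $\mathcal F_{t-1}$-measurable and $\|\alpha_t\|_2^2\le u$. So the event $|\langle w_t,\alpha_t\rangle|>\theta/2$ has conditional probability at most $4u/\theta^2$. The number $X$ of times at which it occurs satisfies $\mathbf Ee^X\le\exp(7u\ell/\theta^2)$. There are at most $K^2\le e^{2\lambda}$ pairs $(u,\theta)$. Hence, with probability at least $1-e^{-4\lambda}$,
$$X\le7u\ell/\theta^2+2\lambda D+6\lambda\tag{5}$$
for all $u$, all $\theta$ and all records.

Assume (5), and let $|U|=u$. Build a record in order of time. Record $t$, with the sign of $\langle w_t,1_U\rangle$, whenever
$$|\langle w_t,1_U\rangle|\ge\theta\quad\text{and}\quad|\langle w_t,\alpha_t\rangle|\le\theta/2.$$
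The vector $1_U$ satisfies all the constraints, so the feasible sets are nonempty. They are also convex and decreasing. At a recorded time $\|\alpha_{t+1}-\alpha_t\|_1\ge\theta/2$, so strong convexity gives $\Phi(\alpha_{t+1})-\Phi(\alpha_t)\ge\theta^2/(8u)$. Thus at most $D$ times are recorded, and (5) applies to this record. Since $\theta\le u$,
$$\#\{t:|\langle w_t,1_U\rangle|\ge\theta\}\le D+X\le C\lambda^2u(\ell+u)/\theta^2.$$
Summing over the at most $2\lambda$ values of $\theta$,
$$\sum_t\langle w_t,1_U\rangle^2\le\ell+\sum_\theta4\theta^2\,\#\{t:|\langle w_t,1_U\rangle|\ge\theta\}\le C\lambda^3u(\ell+u).\qquad\square$$
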